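# Sharp Error Bounds for the Local Limit Dynamics of ADMM for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Yang proposed a second-order model for the slow motion of the alternating direction method of multipliers (ADMM) near a singular KKT point of a semidefinite program (SDP). Their limit theorem concerns the coefficients of a local expansion and assumes that a strictly complementary solution exists. The distance between the model and the algorithm was left open.

We prove a limit theorem for the iterates themselves. Near any KKT point of any SDP, the second-order motion is the projected descent–ascent flow of an explicit cubic function. If a strictly complementary solution exists, a run started at distance $t$ follows this flow, up to its first-order transient, with error $O(t^{5/4})$ **uniformly over all iterations**. The exponent $5/4$ is optimal. Without strict complementarity, we obtain sharp bounds over $O(1/t)$ iterations. We also show that the entire run is described by finitely many homogeneous flows of order at most $2^d$, where $d$ is the singularity degree.

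## 1 Introduction

We study the primal–dual pair

$$
\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^{\mathsf T}\xi:\ \mathcal A^*\xi+S=C,\ S\succeq0\},\tag{1}
$$

where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is surjective and a KKT point exists.

**ADMM for SDP.** Fix a penalty $\sigma>0$ and an optimal pair $(\bar X,\bar S)$. Let $\mathcal P$ be the orthogonal projector onto $\operatorname{ran}\mathcal A^*$, let $\mathcal P^\perp=\mathrm{Id}-\mathcal P$, and let $\Pi_\pm$ be the projections onto the positive and negative semidefinite cones. In the variable $Z=X-\sigma S$, ADMM [15] takes the form [1]

$$
Z^{k+1}=Z^k-\mathcal P\big(\Pi_+(Z^k)-\bar X\big)-\mathcal P^\perp\big(\Pi_-(Z^k)+\sigma\bar S\big).\tag{2}
$$

Its fixed points form the closed convex set $\mathcal Z_\star=\{X-\sigma S:(X,S)\text{ optimal}\}$. We put $\bar Z=\bar X-\sigma\bar S$ and $z^k=Z^k-\bar Z$. The iterates need not converge to $\bar Z$.

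### 1.1 ADMM for SDP: The Second-Order Model

Kang and Yang [1] identified a cone $\mathcal C$ of directions in which the update (2) is zero to first order. Their main limit theorem [1, Theorem 5] assumes a strictly complementary pair. For $z^0=tH$ with $H\in\mathcal C$, it gives the existence of

$$
\phi(H)=\lim_{k\to\infty}\ \lim_{t\downarrow0}\ \frac{2(z^{k+1}-z^k)}{t^2}.\tag{3}
$$

They then adopt $z^{k+1}\approx z^k+\frac12\phi(z^k)$ as a model. Since $t$ tends to zero first, (3) does not cover the roughly $1/t$ iterations needed for the point to move appreciably. The first three problems in [1, §12] ask for an error bound for the model, an extension to higher singularity degree, and a bound on the leakage from $\mathcal C$. We address all three.

### 1.2 Contributions

Write $t=\|z^0\|$.

**A limit theorem at every KKT point.** We construct an explicit flow $\Phi$ on $\mathcal C$. Let $\gamma$ be a Hölder exponent of the first-order residual; one always exists. For $z^0\in\mathcal C$, Theorem 1 gives

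$$
\|z^k-\Phi(k,z^0)\|\lesssim t^{1+\gamma/2}\sqrt{kt},\qquad \operatorname{dist}(z^k,\mathcal C)\lesssim t^{1+\gamma}.
$$

Both powers of $t$ are optimal for each $\gamma=2^{-d}$, $d\ge1$ (Theorem 5).

**A sharp bound for all iterations.** Under the assumption of [1], the error is $O(t^{5/4})$ for every $k$. This holds for all nearby starting points once the first-order transient is included (Theorem 2).

**The correct limit map.** The velocity $\psi$ of $\Phi$ can differ from $\phi/2$ along an entire trajectory. The two limits in (3) can be taken jointly, in the range $kt\to0$, exactly when $\phi(H)=2\psi(H)$ (Theorems 3 and 5).

**Higher orders.** For every SDP with a KKT point, finitely many homogeneous flows describe the whole run with error $o(t)$. Their orders are at most $2^d$, as conjectured in [1], and this bound is attained (Theorem 4 and §9.2).

### 1.3 Limitations

The penalty is fixed, and the constants depend on $\bar Z$. The flows of order greater than two are defined by a limit rather than a closed formula, and Theorem 4 gives no rate.

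### 1.4 Notation

Norms are Frobenius norms, and $[A,B]=AB-BA$. Tangent and normal cones are denoted by $\mathcal T$ and $\mathcal N$. Subscripts select blocks, and a dot stands for all indices. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the SDP, $\sigma$, $\bar Z$, $\gamma$ and the constants in the hypotheses. The scale $t>0$ is always sufficiently small.

### 1.5 Outline

Section 2 reviews earlier work. Sections 3 and 4 construct the flow, and §5 and §6 prove the error bounds. Section 7 treats increments and §8 higher orders. The examples in §9 establish sharpness.

## 2 Related Work

**First-order methods for SDP.** Strict complementarity at the limit point implies local linear convergence of ADMM [2] and of related methods [3, 4]. For compact optimal sets with a strictly complementary pair, Kang [5] characterizes when $\mathcal C$ equals the tangent cone of $\mathcal Z_\star$ at every solution. In that case there is no second-order drift. Kang and Yang [6] certify slow regions by perturbing the data. These papers do not estimate the error of the model in [1], which is the closest work to ours. The cone $\mathcal C$, its primal–dual splitting and the second-order blocks (9) appear in [1] under strict complementarity.

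**Error bounds.** We use Sturm's error bound [7], and both of our examples adapt his chain construction. Testing against one fixed strictly complementary pair, as in §6, is also central to [5]. The passage from a Hölder bound to a sublinear rate is standard [13].

**Optimization algorithms as dynamical systems.** The qualitative approximation of monotone flows by nonexpansive iterations goes back to Brezis and Pazy [9]. In §8 we use a version of that principle and the scaling argument of Bénilan and Crandall [10]. Slow-manifold theory for maps [14] requires smoothness, which (2) generally lacks at a singular $\bar Z$.

## 3 A Uniform Second-Order Expansion of $\Pi_+$

Choose an orthonormal basis in which $\bar Z=\operatorname{diag}(\lambda_i)=\operatorname{diag}(\Lambda,0,-\Gamma)$ with $\Lambda,\Gamma\succ0$. Call the three index sets $+,0,-$, and put $\bar Y=-\sigma\bar S$. For $z\in\mathbb S^n$ let

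$$
X=\Pi_+(\bar Z+z),\quad Y=\Pi_-(\bar Z+z),\quad x=X-\bar X,\quad y=Y-\bar Y.
$$

Then (2) reads $z^{k+1}=Tz^k$, where

$$
Fz=\mathcal Px+\mathcal P^\perp y,\qquad Tz=z-Fz=\mathcal P^\perp x+\mathcal Py.\tag{4}
$$

For two points $z,\tilde z$, complementarity gives

$$
\langle Tz-T\tilde z,Fz-F\tilde z\rangle=\langle x-\tilde x,y-\tilde y\rangle=-\langle X,\tilde Y\rangle-\langle\tilde X,Y\rangle\ge0.\tag{5}
$$

Thus $T$ and $F$ are firmly nonexpansive, and both vanish at $0$. In particular, $\|z^k\|$, $\|Fz^k\|$ and the distance between any two runs are nonincreasing.

Given $z$, define a skew-symmetric matrix $\Omega$ as follows. Set $\Omega_{ij}=z_{ij}/(\lambda_j-\lambda_i)$ when $i,j$ lie in different index sets, and $\Omega_{ij}=0$ otherwise. Put

$$
\begin{aligned}
D_+&=\operatorname{diag}(z_{++},\Pi_+(z_{00}),0),& x_1&=D_++[\Omega,\bar X],& x_2&=\tfrac12[\Omega,D_++x_1],\\
D_-&=\operatorname{diag}(0,\Pi_-(z_{00}),z_{--}),& y_1&=D_-+[\Omega,\bar Y],& y_2&=\tfrac12[\Omega,D_-+y_1],
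\end{aligned}
$$

and $F_i(z)=\mathcal Px_i+\mathcal P^\perp y_i$ for $i=1,2$. Note that $x_1+y_1=z$.

**Lemma 1 (Uniform expansion).** *For small $z$ there is $\hat z=z+O(\|z\|^2)$ with*

$$
F\hat z=F_1(z)+F_2(z)+O(\|z\|^3).
$$

*Moreover, $x-x_1$, $y-y_1$ and $Fz-F_1(z)$ are $O(\|z\|^2)$.*

*Proof.* The matrices $\hat X=e^\Omega(\bar X+D_+)e^{-\Omega}\succeq0$ and $\hat Y=e^\Omega(\bar Y+D_-)e^{-\Omega}\preceq0$ have zero product. They are therefore the two projections of their sum, which we call $\bar Z+\hat z$. Expanding the exponentials gives $\hat X=\bar X+x_1+x_2+O(\|z\|^3)$, and likewise for $\hat Y$. This proves the first assertion. The second follows because $\Pi_\pm$ are Lipschitz. ∎

Thus $x_1$ is the classical directional derivative of $\Pi_+$ [12]. Its $0-$ and $--$ blocks vanish, and its $+-$ entries are $\lambda_iz_{ij}/(\lambda_i-\lambda_j)$. The map $T_1=\mathrm{Id}-F_1$ is the limit of $t^{-1}T(t\,\cdot)$, so it is firmly nonexpansive. Its iterates converge to points of $\mathcal C:=F_1^{-1}(0)$.

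## 4 The Local Second-Order Limit Flow

### 4.1 Assumptions and Quoted Results

The following hypothesis is used only where stated.

**Assumption 1.** Some optimal pair satisfies $\operatorname{rank}X_{\rm sc}+\operatorname{rank}S_{\rm sc}=n$.

We quote two groups of results.

**(S)** [7]. Let an affine subspace $\mathcal L$ meet $\mathbb S^n_+$. Its singularity degree $d\le n$ is the least number of facial reduction steps for $\mathcal L\cap\mathbb S^n_+$. On bounded sets, the distance to this intersection is $O(\varepsilon^{2^{-d}})$, where $\varepsilon$ is the sum of the distances to $\mathcal L$ and to $\mathbb S^n_+$.

**(M)** [8, Chapters II–III; 11, Theorem 3].

- If $B$ is continuous and monotone on a nonempty closed convex set $K$, then $B+\mathcal N_K$ is maximal monotone.
- The resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps.
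- A maximal monotone $\mathcal M$ generates a continuous semigroup of nonexpansive maps on the convex set $\operatorname{cl}\operatorname{dom}\mathcal M$. Its rest points are the zeros of $\mathcal M$.
- A trajectory starting in $\operatorname{dom}\mathcal M$ is the unique Lipschitz solution of $h'\in-\mathcal M(h)$. Its right derivative is the least-norm element of $-\mathcal M(h)$.

### 4.2 The Cone $\mathcal C$

Call $\gamma\in(0,\frac12]$ *admissible* if

$$
\operatorname{dist}(H,\mathcal C)\lesssim\|F_1(H)\|^\gamma\qquad(\|H\|\le1).\tag{6}
$$

**Proposition 1 (Structure of $\mathcal C$).** *At every KKT point, $\mathcal C$ is the orthogonal sum of*

$$
\mathcal C_P=\{u:\mathcal Pu=0,\ u_{\cdot-}=0,\ u_{00}\succeq0\},\qquad \mathcal C_D=\{v:\mathcal P^\perp v=0,\ v_{\cdot+}=0,\ v_{00}\preceq0\}.
$$

*At $u+v\in\mathcal C$ we have $x_1=u$ and $y_1=v$. The exponent $2^{-(n_0+1)}$ is admissible, where $n_0=\dim\ker\bar Z$.*

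*Proof.* The block formulas give $\|H_{+-}\|^2\asymp\langle x_1,y_1\rangle=\langle T_1H,F_1H\rangle$. So $F_1H=0$ forces $H_{+-}=0$, and hence $x_1\in\mathcal C_P$ and $y_1\in\mathcal C_D$.

Conversely, $u\in\mathcal C_P$ and $v\in\mathcal C_D$ satisfy $0=\langle u,v\rangle=\langle u_{00},v_{00}\rangle$. Thus $\Pi_+(u_{00}+v_{00})=u_{00}$. This gives $x_1=u$, $y_1=v$ and $F_1(u+v)=0$.

Now let $\|H\|\le1$ and $\rho=\|F_1H\|$. Then $\|\mathcal Px_1\|\le\rho$ and $\|(x_1)_{\cdot-}\|\lesssim\rho^{1/2}$. So $x_1$ is within $O(\rho^{1/2})$ of the subspace $\mathcal U=\{u:\mathcal Pu=0,\ u_{\cdot-}=0\}$. Apply (S) to $\{u_{00}:u\in\mathcal U\}$, and lift the correction to $\mathcal U$ by a linear right inverse. This gives $\operatorname{dist}(x_1,\mathcal C_P)\lesssim\rho^{2^{-(n_0+1)}}$. The dual part is symmetric. ∎

From now on, $\gamma$ is any admissible exponent.

### 4.3 A Cubic Saddle Function

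For $u\in\operatorname{span}\mathcal C_P$ and $v\in\operatorname{span}\mathcal C_D$ define

$$
L(u,v)=-\langle v_{00},u_{0+}\Lambda^{-1}u_{+0}\rangle-\langle u_{00},v_{0-}\Gamma^{-1}v_{-0}\rangle.\tag{7}
$$

Let $B(u+v)=\nabla_uL-\nabla_vL$, with gradients taken in these two subspaces. On $\mathcal C_P\times\mathcal C_D$, the function $L$ is convex in $u$ and concave in $v$. Hence $\mathcal M=B+\mathcal N_{\mathcal C}$ is maximal monotone.

**Definition 1 (Limit flow).** For $H\in\mathcal C$, let $\Phi(s,H)$ solve $h'\in-\mathcal M(h)$ with $h(0)=H$. Its velocity field is $\psi(h)=\Pi_{\mathcal T_{\mathcal C}(h)}(-B(h))$.

Since $B$ is homogeneous quadratic,

$$
\Phi(s,tH)=t\,\Phi(ts,H),\qquad\|\Phi(s,H)\|\le\|H\|,\qquad\|\psi(h)\|\le\|B(h)\|\lesssim\|h\|^2.\tag{8}
$$

**Lemma 2 (Second-order residual).** *For $h\in\mathcal C$, the matrix $B(h)$ is the orthogonal projection of $F_2(h)$ onto $\operatorname{span}\mathcal C$.*

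*Proof.* At $h=u+v$ we have $\Omega_{0+}=u_{0+}\Lambda^{-1}$, $\Omega_{0-}=-v_{0-}\Gamma^{-1}$ and $\Omega_{+-}=0$. Block multiplication gives

$$
\begin{aligned}
(x_2)_{00}&=u_{0+}\Lambda^{-1}u_{+0},&(x_2)_{0-}&=u_{00}v_{0-}\Gamma^{-1},&(x_2)_{--}&=0,\\
(y_2)_{00}&=-v_{0-}\Gamma^{-1}v_{-0},&(y_2)_{+0}&=-\Lambda^{-1}u_{+0}v_{00},&(y_2)_{++}&=0.
\end{aligned}\tag{9}
$$

For $\tilde u\in\operatorname{span}\mathcal C_P$ and $\tilde v\in\operatorname{span}\mathcal C_D$, it follows that

$$
\langle F_2(h),\tilde u+\tilde v\rangle=\langle y_2,\tilde u\rangle+\langle x_2,\tilde v\rangle=\langle\nabla_uL,\tilde u\rangle-\langle\nabla_vL,\tilde v\rangle.\tag{10}
$$

This is the claim. ∎

## 5 Approximation Error at an Arbitrary KKT Point

**Theorem 1 (Tracking and leakage).** *Let $z^0\in\mathcal C$ and $t=\|z^0\|$. For all $k\ge0$,*

$$
\operatorname{dist}(z^k,\mathcal C)\lesssim t^{1+\gamma},\qquad\|z^k-\Phi(k,z^0)\|\lesssim t^{1+\gamma/2}\sqrt{kt}.
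$$

The field $\psi$ can be discontinuous, so we compare the two motions through monotonicity.

### 5.1 A Comparison Inequality

**Lemma 3.** *Suppose $w\in\mathcal M(h)$, with $\|z\|,\|h\|\lesssim t$ and $\|Fz\|,\|w\|\lesssim t^2$. Put $e=z-\Pi_{\mathcal C}z$. Then $\|e\|\lesssim t^{1+\gamma}$ and*

$$
\langle z-h,w-Fz\rangle\le\langle e,w-F_2(h)\rangle+O(t^4)\lesssim t^{3+\gamma}.
$$

*Proof.* Lemma 1 gives $\|F_1z\|\lesssim t^2$. The bound on $e$ follows from (6) by homogeneity.

Take $\hat h=h+O(t^2)$ from Lemma 1. Since $F_1h=0$, we have $F\hat h=F_2(h)+O(t^3)$. The inequality $\langle z-\hat h,Fz-F\hat h\rangle\ge0$ therefore yields

$$
\langle z-h,F_2(h)-Fz\rangle\le O(t^4).
$$

By Lemma 2, $w-F_2(h)\in\mathcal N_{\mathcal C}(h)$. Hence $\langle z-h,w-F_2(h)\rangle\le\langle e,w-F_2(h)\rangle$. Add the two inequalities. ∎

### 5.2 Proof of Theorem 1

We have $\|z^k\|\le t$ and $\|Fz^k\|\le\|Fz^0\|\lesssim t^2$. So Lemma 3 gives the stated bound on $e^k=z^k-\Pi_{\mathcal C}z^k$.

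Let $z(s)$ interpolate the iterates linearly, and let $h(s)=\Phi(s,z^0)$. For almost every $s\in(k,k+1)$,

$$
\tfrac12\tfrac{d}{ds}\|z(s)-h(s)\|^2=\langle z^k-h(s),-h'(s)-Fz^k\rangle+O(t^4).
$$

Apply Lemma 3 with $w=-h'(s)$ and integrate:

$$
\|z^k-h(k)\|^2\le2\int_0^k\big\langle e^{\lfloor s\rfloor},-h'(s)-F_2(h(s))\big\rangle\,ds+O(kt^4).\tag{11}
$$

The right-hand side is $O(kt^{3+\gamma})$. ∎

## 6 Approximation Error over All Iterations

**Theorem 2 (Uniform tracking).** *Under Assumption 1, $\gamma=\frac12$ is admissible. Let $z^0\in\mathbb S^n$, $t=\|z^0\|$ and $H=\lim_kT_1^kz^0$. Then*

$$
\sup_{k\ge0}\big\|z^k-\Phi(k,H)-(T_1^kz^0-H)\big\|\lesssim t^{5/4},\qquad\sum_{k\ge0}\operatorname{dist}(z^k,\mathcal C)^2\lesssim t^2.
$$

*In particular, $\sup_k\|z^k-\Phi(k,z^0)\|\lesssim t^{5/4}$ when $z^0\in\mathcal C$.*

We will bound the integrand of (11) by a product of two square-integrable quantities, up to $O(t^4)$.

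Every primal solution is complementary to every dual solution. We can therefore choose the basis of $\ker\bar Z$ so that the index set $0$ splits into $I$ and $J$, with $\operatorname{ran}X_{\rm sc}$ indexed by $P={+}\cup I$ and $\operatorname{ran}S_{\rm sc}$ by $D=J\cup{-}$. Put

$$
Y_{\rm sc}=-\sigma S_{\rm sc},\quad E_P=X_{\rm sc}-\bar X\in\mathcal C_P,\quad E_D=Y_{\rm sc}-\bar Y\in\mathcal C_D,\quad E=E_P+E_D.
$$

For $u\in\mathcal C_P$, the identity $\langle u,E_D\rangle=0$ forces $u_{JJ}=0$, and so $u_{0J}=0$. Similarly $v_{0I}=0$ for $v\in\mathcal C_D$. The only possibly nonzero parts of $(u+v)_{PD}$ are therefore $u_{+J}$ and $v_{I-}$.

### 6.1 Dissipation along the Iterates

For $\theta\in[0,1]$, the point $\theta E$ is fixed by $T$. By (5),

$$
\Delta_\theta(z):=\|z-\theta E\|^2-\|Tz-\theta E\|^2=\|Fz\|^2-2\langle X,\bar Y+\theta E_D\rangle-2\langle\bar X+\theta E_P,Y\rangle.\tag{12}
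$$

All three terms on the right are nonnegative.

**Lemma 4.** *Under Assumption 1, if $\|z\|\le t\le\frac12$, then*

1. $\operatorname{dist}(z,\mathcal C)^2\lesssim\Delta_t(z)\lesssim t\|Fz\|$;
2. $\operatorname{dist}(z,\operatorname{Fix}T)^2+\|X_{DD}\|+\|Y_{PP}\|\lesssim\Delta_1(z)\lesssim\|Fz\|$.

*Proof.* The upper bounds follow from $\Delta_\theta(z)\le2\langle z-\theta E,Fz\rangle$. For the lower bounds we treat the primal part; the dual part is symmetric. We use the inequality $X_{ij}^2\le X_{ii}X_{jj}$.

(1) By (12), $\operatorname{tr}X_{--}+t\operatorname{tr}X_{JJ}\lesssim\Delta_t$. Also $\operatorname{tr}X\lesssim1$ and $\operatorname{tr}X_{00}\lesssim t$. Hence

$$
\|\mathcal Px\|^2+\|x_{\cdot-}\|^2+\|x_{0J}\|^2\lesssim\Delta_t.
$$

Project $x$ onto the subspace on which these three terms vanish. We obtain $u$ with $\eta:=\|x-u\|\lesssim\Delta_t^{1/2}$, and the eigenvalues of $u_{II}$ are at least $-\eta$. Thus $u+c\eta E_P\in\mathcal C_P$ for a fixed $c$.

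(2) Now $\operatorname{tr}X_{DD}\lesssim\Delta_1$, so $\|\mathcal Px\|^2+\|x_{\cdot D}\|^2\lesssim\Delta_1$. Choose $u$ with $\mathcal Pu=0$, $u_{\cdot D}=0$ and $\eta:=\|x-u\|\lesssim\Delta_1^{1/2}$. For a fixed $c$, the matrix $(\bar X+u+c\eta X_{\rm sc})/(1+c\eta)$ is primal optimal and lies within $O(\eta)$ of $X$. ∎

### 6.2 Dissipation along the Flow

**Lemma 5.** *Under Assumption 1, let $h\in\mathcal C$. Up to errors $O(\|h\|\|h_{PD}\|)$, the matrix $x_2(h)$ is supported on $PP$ and $y_2(h)$ is supported on $DD$. Moreover,*

$$
\|B(h)\|\lesssim\|h\|\|h_{PD}\|,\qquad\int_0^\infty\|\Phi(s,h)_{PD}\|^2\,ds\lesssim\|h\|.
$$

*Proof.* Write $h=u+v$. Deleting the $PD$ and $DP$ blocks changes each of $\Omega$ and $D_++u$ by $O(\|h_{PD}\|)$. Afterwards the first is block diagonal and the second is supported on $PP$, so their commutator is supported on $PP$. This proves the claim for $x_2$, and $y_2$ is symmetric.

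Matrices in $\mathcal C_D$ vanish on $PP$, and those in $\mathcal C_P$ vanish on $DD$. So (10) gives the bound on $B$.

Finally, $E\in\mathcal C$ has nonpositive inner product with every normal to the cone $\mathcal C$. By (9) and (10),

$$
\langle\psi(h),E\rangle\ge-\langle B(h),E\rangle=\langle(X_{\rm sc})_{II},v_{I-}\Gamma^{-1}v_{-I}\rangle-\langle(Y_{\rm sc})_{JJ},u_{J+}\Lambda^{-1}u_{+J}\rangle\gtrsim\|h_{PD}\|^2.
$$

The other terms vanish because $u_{0J}=0$ and $v_{0I}=0$. Integrate along the flow and use (8). ∎

### 6.3 Proof of Theorem 2

**(i) Leakage.** Apply Lemma 4(1) to $z=\tau G$ with $\|G\|\le1$, and let $\tau\downarrow0$. This proves (6) with $\gamma=\frac12$. Along a run, (12) telescopes and $\|z^k\|\le t$. Hence

$$
\sum_k\operatorname{dist}(z^k,\mathcal C)^2\lesssim t^2,\qquad\sum_k\operatorname{dist}(z^k,\operatorname{Fix}T)^2\lesssim t.\tag{13}
$$

**(ii) The case $z^0\in\mathcal C$ and $k\le K:=\lceil t^{-3/2}\rceil$.** Let $h(s)=\Phi(s,z^0)$, and write $\Pi_{\mathcal C}z^j=\tilde u+\tilde v$. By (4),

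$$
\mathcal Pe^j=y(z^j)-\tilde v+O(t^2).
$$

Since $\tilde v_{PP}=0$, Lemma 4(2) gives $(\mathcal Pe^j)_{PP}=O(t^2)$. Likewise $(\mathcal P^\perp e^j)_{DD}=O(t^2)$. Now

$$
\langle e^j,F_2(h)\rangle=\langle\mathcal Pe^j,x_2(h)\rangle+\langle\mathcal P^\perp e^j,y_2(h)\rangle.
$$

By Lemma 5 and (8), the integrand of (11) is therefore $O(t^4+t\|e^{\lfloor s\rfloor}\|\|h(s)_{PD}\|)$. Cauchy–Schwarz, (13) and Lemma 5 yield

$$
\|z^k-h(k)\|^2\lesssim kt^4+t\cdot t\cdot t^{1/2}\lesssim t^{5/2}.
$$

**(iii) The case $z^0\in\mathcal C$ and $k>K$.** The distance to $\operatorname{Fix}T$ is nonincreasing. By (13), some $z^\star\in\operatorname{Fix}T$ satisfies $\|z^K-z^\star\|\lesssim(t/K)^{1/2}\le t^{5/4}$.

This point lies in $\mathcal C$ and has $z^\star_{PD}=0$. By Lemma 5 it is also a rest point of $\Phi$. Both motions are nonexpansive, so

$$
\|z^k-h(k)\|\le\|z^K-z^\star\|+\|h(K)-z^\star\|\lesssim t^{5/4}.
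$$

**(iv) Arbitrary $z^0$.** Let $g^k=T_1^kz^0$ and $a_k=\operatorname{dist}(g^k,\mathcal C)^2$. Firm nonexpansiveness and (6) give $a_{k+1}\le a_k-ca_k^2/t^2$ for a fixed $c>0$. Hence $a_k\lesssim t^2/k$, and

$$
\|g^k-H\|\le2\sqrt{a_k}\lesssim t/\sqrt k.
$$

By Lemma 1 and (8), each of $\|z^k-g^k\|$, $\|T^kH-H\|$ and $\|\Phi(k,H)-H\|$ is $O(kt^2)$. This settles $k\le N:=\lceil t^{-1/2}\rceil$. For $k\ge N$,

$$
\|z^k-T^kH\|\le\|z^N-T^NH\|\lesssim t^{5/4},\qquad\|g^k-H\|\lesssim t^{5/4}.
$$

Apply (ii) and (iii) to the run from $H$, noting that $\|H\|\le t$. ∎

## 7 The Increments and the Limit Map $\phi$

**Theorem 3 (Limit of the increments).** *Fix $H\in\mathcal C$ and let $z^0=tH$.*

1. *If $kt\to0$ and $kt^{1-\gamma}\to\infty$, then $(z^k-z^0)/(kt^2)\to\psi(H)$.*
2. *Under Assumption 1, $(z^{k+1}-z^k)/t^2$ has a joint limit as $k\to\infty$ and $kt\to0$ if and only if $\phi(H)=2\psi(H)$. The limit is then $\psi(H)$.*

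We first identify the possible limits of scaled residuals.

**Lemma 6.** *Suppose $t_j\downarrow0$ and $z_j/t_j\to H$. Every cluster point of $Fz_j/t_j^2$ lies in $\mathcal M(H)$. In particular, if $H\in\mathcal C$ and $\limsup\|Fz_j\|/t_j^2\le\|\psi(H)\|$, then $Fz_j/t_j^2\to-\psi(H)$.*

*Proof.* Pass to a subsequence with limit $w$, and take any $w'\in\mathcal M(h)$. Apply Lemma 3 to $z_j$, $t_jh$ and $t_j^2w'$, and divide by $t_j^3$. In the limit, $\langle H-h,w-w'\rangle\ge0$. Maximality gives $w\in\mathcal M(H)$. The last claim holds because $-\psi(H)$ is the unique least-norm element of $\mathcal M(H)$. ∎

*Proof of Theorem 3.* By (8), $\Phi(k,tH)=tH+kt^2\psi(H)+o(kt^2)$. Under the conditions of (1), the error in Theorem 1 is also $o(kt^2)$. This proves (1).

If the joint limit in (2) exists, it equals $\phi(H)/2$ by (3). The scaled increments are bounded, so averaging and (1) show that it also equals $\psi(H)$.

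Conversely, suppose $\phi(H)=2\psi(H)$. Since $\|Fz^k\|$ is nonincreasing in $k$, (3) gives $\limsup\|Fz^k\|/t^2\le\|\psi(H)\|$ in the joint limit. Also $z^k/t=H+O(kt)\to H$. Apply Lemma 6. ∎

**Discussion: when the two maps agree.** Under Assumption 1, suppose $H_{00}$ is nonsingular. Then $\mathcal T_{\mathcal C}(H)=\operatorname{span}\mathcal C$. Comparing (9) with the formula for $\phi$ in [1, §8.2] gives $\phi(H)=-2B(H)=2\psi(H)$. The two maps therefore agree almost everywhere on $\mathcal C$. However, §9.1 gives a trajectory that stays in the exceptional set forever.

## 8 Higher-Order Limit Dynamics

Without Assumption 1, $\Phi$ may come to rest outside $\mathcal T_{\mathcal Z_\star}(\bar Z)$. ADMM then keeps moving on longer time scales. Let $d\ge1$ bound the singularity degrees of both optimality systems

$$
\{X\succeq0:\mathcal AX=b,\ \langle X,\bar S\rangle=0\},\qquad\{S\succeq0:\mathcal P^\perp(S-C)=0,\ \langle\bar X,S\rangle=0\}.
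$$

**Theorem 4 (Complete local dynamics).** *At every KKT point there are rational numbers $2=p_1<\dots<p_r\le2^d$, closed convex cones*

$$
\mathcal C=\mathcal C_1\supseteq\dots\supseteq\mathcal C_{r+1}=\mathcal T_{\mathcal Z_\star}(\bar Z),
$$

*and nonexpansive semigroups $\Phi_j$ on $\mathcal C_j$, with $\Phi_1=\Phi$, such that the following hold.*

1. *$\Phi_j(s,\lambda H)=\lambda\Phi_j(\lambda^{p_j-1}s,H)$ for $\lambda>0$.*
2. *The rest points of $\Phi_j$ form $\mathcal C_{j+1}$, and every trajectory converges to one of them.*
3. *Put $H_1=\lim_kT_1^kz^0$ and $H_{j+1}=\lim_{s\to\infty}\Phi_j(s,H_j)$. As $z^0\to0$,*

$$
\sup_{k\ge0}\Big\|z^k-T_1^kz^0-\sum_{j=1}^r\big(\Phi_j(k,H_j)-H_j\big)\Big\|=o(\|z^0\|).
$$

*Proof.* **(i) An operator for each order.** For rational $p>1$, put $\mathcal M_{p,t}(H)=t^{-p}F(tH)$. Its resolvent $R_t$ is firmly nonexpansive and fixes $0$. Each curve $t\mapsto R_tG$ is bounded and semialgebraic, so it converges as $t\downarrow0$. The convergence is locally uniform in $G$. By (M), the limit is the resolvent of a maximal monotone operator $\mathcal M_p$.

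Consequently, every point of $\operatorname{gph}\mathcal M_p$ is a limit of points of $\operatorname{gph}\mathcal M_{p,t}$, and every subsequential limit of such points lies in $\operatorname{gph}\mathcal M_p$. It follows that $\mathcal M_p(\lambda H)=\lambda^p\mathcal M_p(H)$. Its semigroup $\Phi^{(p)}$ therefore has the scaling in (1). Lemma 6 and maximality give $\mathcal M_2=\mathcal M$.

**(ii) Tracking on one time scale.** We claim that, for $H\in\operatorname{cl}\operatorname{dom}\mathcal M_p$,

$$
t^{-1}T^k(tH)-\Phi^{(p)}(kt^{p-1},H)\to0\quad\text{uniformly for bounded }kt^{p-1}.\tag{14}
$$

By nonexpansiveness it suffices to treat $H\in\operatorname{dom}\mathcal M_p$. Let $h$ be its trajectory, let $h'$ be the right derivative, and put $h_t=R_t(h-h')$. Then $h_t\to h$ and $\mathcal M_{p,t}(h_t)\to-h'$, uniformly in time.

The points $\xi^k=t^{-1}T^k(th_t(0))$ satisfy $\xi^{k+1}=\xi^k-t^{p-1}\mathcal M_{p,t}(\xi^k)$. The norms $\|\mathcal M_{p,t}(\xi^k)\|$ are nonincreasing, hence uniformly bounded. The linear interpolant $\xi(s)$ with time step $t^{p-1}$ thus obeys

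$$
\tfrac12\tfrac d{ds}\|\xi-h\|^2=-\langle\xi^k-h_t,\mathcal M_{p,t}(\xi^k)-\mathcal M_{p,t}(h_t)\rangle+o(1)\le o(1).
$$

Integration and $h_t(0)\to H$ give (14).

**(iii) Convergence of trajectories.** Scaling and nonexpansiveness imply

$$
\|\Phi^{(p)}(\lambda^{p-1}s,H)-\Phi^{(p)}(s,H)\|\le2(\lambda-1)\|H\|\qquad(\lambda\ge1).
$$

Take $\lambda^{p-1}s=s+a$ with $a>0$ fixed, and let $s\to\infty$. This shows that every cluster point of the bounded trajectory is a rest point. The distance to a rest point is nonincreasing, so the trajectory converges.

**(iv) Finitely many orders.** The function

$$
f(H,\varepsilon,t)=\min_{\|G-H\|\le\varepsilon}\|F(tG)\|
$$

is semialgebraic. For fixed $(H,\varepsilon)$, its germ at $t=0^+$ lies on a plane algebraic curve whose degree is bounded independently of $(H,\varepsilon)$. So either $f$ vanishes for small $t$, or $f\sim ct^q$ with $c>0$. In the second case $q$ is determined by an edge of a Newton polygon of bounded size, so it belongs to a fixed finite set of rationals.

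Call this exponent $q(H,\varepsilon)$, with value $\infty$ in the first case, and put $q(H)=\min_{\varepsilon>0}q(H,\varepsilon)$. By (i), $f=O(t^p)$ for every $\varepsilon$ exactly when every ball about $H$ meets $\operatorname{dom}\mathcal M_p$. Likewise, $f=o(t^p)$ for every $\varepsilon$ exactly when every such ball meets the closed set $\mathcal M_p^{-1}(0)$. Finally, $f$ vanishes for small $t$, for every $\varepsilon$, exactly when $H$ is tangent to the convex set $\operatorname{Fix}T$ at $0$. Thus

$$
\operatorname{cl}\operatorname{dom}\mathcal M_p=\{q\ge p\},\qquad\mathcal M_p^{-1}(0)=\{q>p\},\qquad\mathcal T_{\mathcal Z_\star}(\bar Z)=\{q=\infty\}.
$$

Let $p_1=2$, and let $p_2<\dots<p_r$ be the finite values of $q$ above $2$. Put $\mathcal C_j=\{q\ge p_j\}$ and $\Phi_j=\Phi^{(p_j)}$. This proves (1) and (2).

To bound the orders, use (5) with $\tilde z=0$. For small $z$, both $\langle X,\bar S\rangle$ and $-\langle\bar X,Y\rangle$ are $O(\|Fz\|)$. So are $\|\mathcal Px\|$ and $\|\mathcal P^\perp y\|$. By (S),

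$$
\operatorname{dist}(z,\operatorname{Fix}T)\lesssim\|Fz\|^{2^{-d}}.
$$

Since $\operatorname{Fix}T$ is contained in the tangent cone, $q(H)\le2^d$ for every $H$ outside that cone. Hence $p_r\le2^d$.

**(v) Matching the scales.** Fix a unit matrix $G$, and form $H_1,\dots,H_{r+1}$ from it. Define

$$
\varrho_i(t)=\sup_k\Big\|t^{-1}T^k(tH_i)-H_i-\sum_{j=i}^r\big(\Phi_j(kt^{p_j-1},H_j)-H_j\big)\Big\|.
$$

We show that $\varrho_i(t)\to0$ by downward induction on $i$. For $i=r+1$ this holds because $tH_{r+1}$ is within $o(t)$ of a fixed point.

For the inductive step, choose $s$ with $\|\Phi_i(s,H_i)-H_{i+1}\|\le\varepsilon$, and set $K=\lceil st^{1-p_i}\rceil$. Over any $K$ consecutive iterations, the terms with $j>i$ change by $o(1)$. So (14) handles $k\le K$. For $k>K$, it gives

$$
\|T^k(tH_i)-T^{k-K}(tH_{i+1})\|\le(\varepsilon+o(1))t.
$$

Thus $\varrho_i\le\varrho_{i+1}+2\varepsilon+o(1)$, which completes the induction.

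The same step joins $G$ to $H_1$. Here we use a fixed $K$ with $\|T_1^KG-H_1\|\le\varepsilon$, and Lemma 1 replaces (14). This proves (3) along the ray $z^0=tG$. The scaled error is Lipschitz in $G$, uniformly in $t$ and $k$. The convergence is therefore uniform on the unit sphere. ∎

## 9 Examples

### 9.1 Example I: Sharpness of the Error Bounds

**SDP data.** Fix $d\ge1$, $\sigma=1$ and $\gamma=2^{-d}$. Name the diagonal blocks of a matrix in $\mathbb S^{2d+4}$ as

$$
\omega,\qquad\begin{pmatrix}\alpha_j&\chi_j\\\chi_j&\zeta_j\end{pmatrix}\ \ (0\le j<d),\qquad\begin{pmatrix}\alpha_d&\beta&\chi_d\\\beta&\pi&\mu\\\chi_d&\mu&\zeta_d\end{pmatrix}.
$$

Minimize $\omega$ over $X\succeq0$ subject to

$$
\zeta_0=\omega,\quad\zeta_1=\omega,\quad\zeta_{j+1}=\chi_j\ \ (1\le j<d),\quad\mu=0,\quad\alpha_0-\chi_0-\chi_d=1.\tag{SDP-I}
$$

Write $[a]$ for the symmetric matrix with ones in the positions of the entry $a$ and zeros elsewhere. Take $\bar X=[\alpha_0]$ and $\bar S=[\omega]$. Put

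$$
A_i=[\zeta_i]-[\omega]\ \ (i=0,1),\qquad U=[\alpha_0]+[\chi_0],\qquad V=[\alpha_0]+[\chi_d].
$$

Then $A_i\in\operatorname{ran}\mathcal A^*$ and $U,V\in\ker\mathcal A$. For $d=1$, Assumption 1 holds with $X_{\rm sc}=[\alpha_0]+[\alpha_1]+[\pi]$ and $S_{\rm sc}=[\omega]+\frac13(A_0+A_1)$.

**Theorem 5 (Sharpness).** *For (SDP-I), $\gamma=2^{-d}$ is admissible. For every small $t$ there are $H\in\mathcal C$ with $\|H\|\asymp t$ and an integer $K\le1/t$ such that*

$$
\|T^KH-\Phi(K,H)\|\gtrsim t^{1+\gamma/2},\qquad\max_{k\le K}\operatorname{dist}(T^kH,\mathcal C)\gtrsim t^{1+\gamma}.
$$

*In particular, the exponent $5/4$ in Theorem 2 is optimal. For $d=1$, there is also a trajectory of $\Phi$ on which $\phi\ne2\psi$ at all times.*

The proof shows that the entry $\pi$ is constant under the flow but drifts under ADMM.

*Proof.* **First-order information.** We claim that

$$
\begin{aligned}
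\mathcal C_P&=\{u:u_{\cdot-}=0,\ \alpha_0=\chi_0,\ u_{00}\succeq0,\ \zeta_0=\dots=\zeta_d=0\},\\
\mathcal C_D&=\{-m_0A_0-m_1A_1:m_0,m_1\ge0\}.
\end{aligned}
$$

The displayed sets are contained in the respective cones. Now let $\|G\|\le1$ and $\rho=\|F_1G\|$.

In $x_1(G)$ we have $\omega=0$, so $\zeta_0,\zeta_1\lesssim\rho$. Semidefiniteness gives $\zeta_{j+1}\lesssim\rho+\zeta_j^{1/2}$ for $1\le j<d$. Thus every $\zeta_j$ is $O(\rho^{2\gamma})$. Set the corresponding rows and columns of the $00$ block to zero. Also set the $+-$ block to zero; it is $O(\rho^{1/2})$, as in Proposition 1. Finally reset $\alpha_0=\chi_0$. This reaches the first set with a change of $O(\rho^\gamma)$.

The matrix $y_1(G)$ is within $\rho$ of some $\mathcal A^*\xi$. Its entry $\alpha_0$ vanishes, and its entries $\alpha_1,\dots,\alpha_d,\pi$ are $O(\rho)$. By semidefiniteness, its entries $\chi_1,\dots,\chi_d,\mu$ are $O(\rho^{1/2})$. So all multipliers except the first two are $O(\rho^{1/2})$, and the first two are at most $\rho$. Hence $y_1(G)$ is within $O(\rho^{1/2})$ of the second set.

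This proves (6). Taking $\rho=0$ proves the claimed formulas.

**Second-order information.** Let $\kappa$ be the entry of $u$ in the row of $\alpha_0$ and the column of $\zeta_1$. Then

$$
L=m_0\chi_0^2+m_1\kappa^2.
$$

This does not involve $u_{00}$, and the constraints defining $\mathcal C_P$ do not couple $u_{00}$ to other blocks. Hence $u_{00}$ is constant under $\Phi$. In particular, so are $\alpha_1,\dots,\alpha_d,\beta,\pi$.

At points with $\kappa=m_1=0$ and $m_0>0$,

$$
\psi=-\tfrac23m_0\chi_0U-\tfrac12\chi_0^2A_0.\tag{15}
$$

The primal part follows from $\|U\|^2=3$. The dual part is $-a_0A_0-a_1A_1$, where $(a_0,a_1)$ minimizes $a_0^2+a_0a_1+a_1^2-\chi_0^2a_0$ subject to $a_1\ge0$.

Put

$$
H_\theta=U+\sum_{j=1}^d[\alpha_j]+\theta[\beta]+\theta^2[\pi]-A_0\in\mathcal C.
$$

For every $\theta$, its velocity is $\psi_0=-\frac23U-\frac12A_0$.

**The starting point.** Set $\theta=t^{\gamma/4}$. The map $F$ is monotone and continuous, and it preserves block-diagonal matrices. So there is a block-diagonal solution of

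$$
\tilde z+t^{-1}F\tilde z=t(H_\theta-\psi_0).
$$

It satisfies $\|\tilde z\|\lesssim t$ and $\|F\tilde z\|\lesssim t^2$. Apply Lemma 3 with $h=tH_\theta$ and $w=-t^2\psi_0$. Since $w-F\tilde z=t(\tilde z-h)$, we obtain

$$
\|\tilde z-tH_\theta\|\lesssim t^{1+\gamma/2},\qquad F\tilde z=-t^2\psi_0+o(t^2),\qquad\operatorname{dist}(\tilde z,\mathcal C)\lesssim t^{1+\gamma}.
$$

Let $\tilde z^k=T^k\tilde z$. There is a fixed $\eta\in(0,1]$ such that, for small $t$,

$$
\|F\tilde z^k+t^2\psi_0\|\le t^2/100\qquad(0\le k\le\eta/t).\tag{16}
$$

Otherwise (16) would fail along a sequence with $t\to0$ and $kt\to0$. Along that sequence $\tilde z^k/t\to H_0$ and $\|F\tilde z^k\|\le\|F\tilde z\|$, which contradicts Lemma 6.

**Entrywise estimates.** Fix $k\le\eta/t$. Plain letters now denote entries of $X=X(\tilde z^k)$, and hatted letters denote entries of $S=-Y(\tilde z^k)$. Both matrices are block diagonal, $XS=0$, and $\omega=0$.

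The entries $\alpha_1,\dots,\alpha_d,\beta,\pi$ occur in no constraint. By (4), they agree with those of $\tilde z^{k+1}$. Nonexpansiveness and Theorem 1, applied at $tH_\theta$, give

$$
\alpha_j\asymp t\ \ (j\ge1),\qquad\beta\asymp t^{1+\gamma/4},\qquad\pi\lesssim t^{1+\gamma/2}.
$$

Pairing (16) with the constraint matrices gives

$$
\zeta_1\asymp t^2,\qquad\mu=O(t^2),\qquad\zeta_{j+1}=\chi_j+O(t^2)\ \ (1\le j<d).
$$

Next pair (16) with $[\alpha_j]$, $[\pi]$ and $[\chi_j]+[\zeta_{j+1}]$, which lie in $\ker\mathcal A$ for $j\ge1$. This gives

$$
\hat\alpha_j,\hat\pi\le t^2/100\ \ (1\le j\le d),\qquad|2\hat\chi_j+\hat\zeta_{j+1}|\le t^2/50\ \ (1\le j<d).
$$

By (5), $\hat\alpha_0=-\langle\bar X,Y\rangle\lesssim t^3$. Pairing (16) with $V$ therefore gives $t^2/4\le|\hat\chi_d|\lesssim t^2$.

If $|\hat\chi_{j+1}|\ge t^2/4$ for some $1\le j<d$, then $\hat\zeta_{j+1}\ge\hat\chi_{j+1}^2/\hat\alpha_{j+1}\ge6t^2$. It follows that $|\hat\chi_j|\ge t^2/4$. By downward induction, blocks $1,\dots,d-1$ of $S$ are nonzero, so the same blocks of $X$ are singular. Hence $\zeta_{j+1}=(\alpha_j\zeta_j)^{1/2}+O(t^2)$, which yields

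$$
\zeta_d\asymp t^{1+2\gamma},\qquad|\chi_d|\lesssim t^{1+\gamma}.
$$

**The drift of $\pi$.** In the last block, $XS=0$ gives

$$
\chi_d\hat\chi_d+\mu\hat\mu+\zeta_d\hat\zeta_d=0,\qquad\beta\hat\chi_d+\pi\hat\mu+\mu\hat\zeta_d=0.
$$

Since $\hat\zeta_d\lesssim t$, we have $|\hat\mu|\le(\hat\pi\hat\zeta_d)^{1/2}\lesssim t^{3/2}$. The first equation then gives $\hat\zeta_d\lesssim t^{2-\gamma}$.

In the second equation, $|\beta\hat\chi_d|\asymp t^{3+\gamma/4}$, while $|\mu\hat\zeta_d|\lesssim t^{4-\gamma}$ is of smaller order. Hence $|\hat\mu|\gtrsim t^{2-\gamma/4}$, and

$$
\hat\pi\ge\hat\mu^2/\hat\zeta_d\gtrsim t^{2+\gamma/2}.
$$

By (4), each step increases the $\pi$ entry of $\tilde z^k$ by exactly $\hat\pi$. After $K=\lfloor\eta/t\rfloor$ steps, the total increase is $\gtrsim t^{1+\gamma/2}$.

Now take $H=\Pi_{\mathcal C}\tilde z$. Starting from $H$ changes every iterate by only $O(t^{1+\gamma})$, and the flow from $H$ keeps $\pi$ constant. This proves the first lower bound. Inserting it in (11) gives

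$$
t^{2+\gamma}\lesssim t\max_{k\le K}\operatorname{dist}(T^kH,\mathcal C)+t^3,
$$

which proves the second.

**Comparison with $\phi$.** Let $d=1$. By (15), the trajectory from $H_0$ keeps $\kappa=m_1=0$ and satisfies

$$
\chi_0'=-\tfrac23m_0\chi_0,\qquad m_0'=\tfrac12\chi_0^2.
$$

So $\langle V,\psi(h)\rangle=-\frac23m_0\chi_0\ne0$ at each of its points $h$.

For fixed $k$, we have $T^k(th)=th+O(t^2)$. At this iterate, Lemma 1 gives $\alpha_1\asymp t$ and $\beta,\chi_1,\hat\mu,\hat\zeta_1=O(t^2)$. The equation $\alpha_1\hat\chi_1+\beta\hat\mu+\chi_1\hat\zeta_1=0$ then gives $\hat\chi_1=O(t^3)$. Therefore

$$
\langle V,FT^k(th)\rangle=-\hat\alpha_0-2\hat\chi_1=O(t^3).
$$

By (3), $\langle V,\phi(h)\rangle=0$, so $\phi(h)\ne2\psi(h)$. ∎

### 9.2 Example II: The Order $2^d$ Occurs

**SDP data.** Index rows and columns by $0,\dots,d$. Let $C=0$, and impose

$$
X(0,0)=1,\qquad X(j,j)=X(0,j+1)\ \ (1\le j<d),\qquad X(d,d)=0.\tag{SDP-II}
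$$

The only feasible point is $\bar X=e_0e_0^{\mathsf T}$. The optimal slacks are the nonnegative multiples of $e_de_d^{\mathsf T}$, and we take $\bar S=0$.

Primal facial reduction removes the indices $d,\dots,1$ in $d$ steps. Dual facial reduction removes index $0$ and then, if $d\ge2$, the indices $1,\dots,d-1$ together. Both singularity degrees are therefore at most $d$.

**Higher-order information.** The direction $H=e_0e_1^{\mathsf T}+e_1e_0^{\mathsf T}$ is not tangent to $\mathcal Z_\star$. Let $a=(1,t,t^2,t^4,\dots,t^{2^{d-1}})^{\mathsf T}$. The matrix $aa^{\mathsf T}$ violates only the last constraint, and it does so by $t^{2^d}$. Hence $z=aa^{\mathsf T}-\bar X$ satisfies

$$
z=tH+O(t^2),\qquad\|Fz\|\lesssim t^{2^d}.
$$

It follows that $q(H)=2^d$, so $p_r=2^d$ in Theorem 4.

For $d\ge2$, the point $tH$ is a rest point of $\Phi$, yet ADMM eventually moves a distance $\gtrsim t$ from it. Assumption 1 therefore cannot be dropped from Theorem 2.

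## 10 Future Directions

**Higher-order formulas.** It remains to express the generators of $\Phi_2,\dots,\Phi_r$ in terms of the data, and to find the sharp error in Theorem 4.

**Individual increments.** Theorem 3 treats individual increments only for $kt\to0$. Their behavior for $k\asymp1/t$, especially when the flow reaches the boundary of $\mathcal C$, remains open.

## 11 Conclusion

The second-order motion of ADMM near a KKT point is the saddle flow of the cubic function (7). When a strictly complementary solution exists, this flow and the first-order transient approximate the entire run with the optimal error $O(t^{5/4})$. In general, finitely many slower flows of order at most $2^d$ complete the description.
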